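\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\Flip}{\mathtt{Flip}}
\newcommand{\err}{\mathrm{err}^\star}

\begin{document}
\title{The Sample Complexity of Chain-of-Thought Supervision\\ for Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Chain-of-Thought supervision, a learner trains on complete reasoning traces but is
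tested only on final answers. The optimal worst-case bounds known for this problem learn the
whole trace, and so require the next-token class to be learnable. Hanneke, Mehalel and Moran
asked whether any dimension captures learnability without such an assumption.

We determine the optimal learning curve of \emph{every} class, up to universal constants, for
all countable alphabets and all generation lengths. It is governed by the density of graphs in
which one answer changes while all other traces stay fixed. This yields a dimension $D$ that
characterizes learnability and places the sample complexity between $D/\eps$ and
$D\log(1/\eps)/\eps$. Both ends are attained. In particular, the linear dependence on $1/\eps$
that holds in binary, multiclass and full-trace learning fails under Chain-of-Thought
supervision. We also show that the natural analogue of the Daniely--Shalev-Shwartz dimension
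does not characterize learnability.
\end{abstract}

\section{Introduction}

A student who borrows an expert's scratch paper need not be able to forge it. The pages may be
full of private abbreviations and arbitrary choices that no amount of study would let her
anticipate, and they may still contain exactly the hint she needs for the next problem.
Predicting a line of reasoning is one task, and profiting from it is another.

The sharpest known results on Chain-of-Thought (CoT) supervision solve the second task by way
of the first. In the model of Joshi et al.~\cite{J25}, Hanneke, Mehalel and Moran~\cite{HMM26}
learn the entire trace, at a cost independent of its length, whenever the next-token class has
finite VC dimension. Li~\cite{Li26} obtained the optimal bound of this kind. These results say
nothing when the trace is unpredictable, and they can be far from tight for a given class. Here
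we ask how many examples the second task requires by itself.

\subsection{The autoregressive learning model}

Let $\Sigma$ be a finite or countably infinite alphabet, and let $\cF$ be a class of next-token
generators $f:\Sigma^\star\to\Sigma$. Starting from a prompt $x$, apply $f$ and append its
output, $T$ times. The appended tokens form the trace $f^{\ct,T}(x)$, and the last of them is
the answer $f^{\etoe,T}(x)$. The corresponding classes are $\cF^{\ct,T}$ and $\cF^{\etoe,T}$.

We need only part of this structure. A \emph{trace class} is a nonempty set
$\cH\subseteq\cZ^{\cX}$, where the prompt set $\cX$ and the trace set $\cZ$ are countable,
together with a fixed map that reads an answer off each trace. We write $a_h(x)$ for the answer
in the trace $h(x)$. The main example is $\cH=\cF^{\ct,T}$. Traces of variable length, and
answers that are whole strings, are covered as well.

A possibly randomized learner receives $n$ examples $(x_i,h(x_i))$, where the target $h\in\cH$
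is unknown and the $x_i$ are drawn independently from an unknown distribution $\cD$. It outputs
a predictor $g$, whose error is $\Pr_{x\sim\cD}[g(x)\ne a_h(x)]$. The sample complexity
$m(\eps,\delta)$ is the least $n$ for which some learner has error at most $\eps$ with
probability at least $1-\delta$, for all $\cD$ and $h$. The learning curve $\err(n,\delta)$ is
the infimum of the $\eps$ with $m(\eps,\delta)\le n$.

\paragraph{Organization.}
Section~\ref{sec:main} states the results. Sections~\ref{sec:overview}--\ref{sec:prel} contain
an overview of the proofs, related work and background. The proofs are in
Sections~\ref{sec:curve}--\ref{sec:additional}.

\section{Main Results}\label{sec:main}

\paragraph{Summary of our results.}
It is known that $O((d+\log(1/\delta))/\eps)$ examples suffice when $\cF$ has
Daniely--Shalev-Shwartz (DS) dimension $d$, and that some such classes need this
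many~\cite{Li26}. Without a restriction on $\cF$, learnability can even depend on the parity of
$T$~\cite{HMM26}. The latter work left open whether a dimension captures learnability in this
generality, and proposed infinite alphabets and string-valued answers as further directions. We
treat these together.
\begin{itemize}
\item We determine the learning curve of every trace class up to universal constants.
\item We give a dimension that characterizes learnability and determines the sample complexity
up to one factor of $\log(1/\eps)$.
\item We construct classes for which every learner must pay this factor.
\end{itemize}

\subsection{Questions and definitions}

A learner has to guess when two possible targets show the same traces on the training prompts
and give different answers on the test prompt. The next definition measures how densely such
pairs can be packed.

\begin{definition}[Flip graphs and flip dimension]
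A \emph{flip graph} of $\cH$ on a finite set $X\subseteq\cX$ is a finite nonempty graph with a
hypothesis $h_v\in\cH$ at each vertex $v$ (repetitions allowed) and a color from $X$ on each
edge, such that:
\begin{enumerate}
\item the edges at each vertex have distinct colors;
\item if $uv$ has color $x$, then $a_{h_u}(x)\ne a_{h_v}(x)$, and $h_u(z)=h_v(z)$ for all
$z\in X\setminus\{x\}$.
\end{enumerate}
The \emph{flip density} $\rho(n)=\rho_{\cH}(n)$ is the supremum of the average degrees of flip
graphs on at most $n$ prompts. The \emph{flip dimension} is
\[
\Flip(\cH)=\sup\{n\in\mathbb Z_{\ge0}:\rho(n)\ge n/4\}.
\]
\end{definition}

The function $\rho$ is non-decreasing, and $\rho(n)\le n$. Call $\cH$ \emph{non-trivial} if
there are $h,h'\in\cH$ and prompts $x,x'$ with $h(x)=h'(x)$ and $a_h(x')\ne a_{h'}(x')$. In a
trivial class one example determines all answers.

\subsection{The optimal learning curve}

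\begin{theorem}[Learning curve of every class]\label{thm:curve}
For every non-trivial trace class, every $n\ge1$ and every $\delta\in(0,1/4]$,
\[
\err(n,\delta)=\Theta\left(\min\left\{1,\frac{\rho(n)+\log(1/\delta)}{n}\right\}\right).
\]
\end{theorem}

Throughout the paper, implicit constants are universal. In particular, they do not depend on
the class, the alphabet or $T$. Below, $\eps_0>0$ is a sufficiently small universal constant.

\begin{theorem}[Characterization of CoT learnability]\label{thm:dim}
A trace class $\cH$ is learnable if and only if $D=\Flip(\cH)$ is finite. If $\cH$ is
non-trivial and $D<\infty$, then for $\eps\le\eps_0$ and $\delta\le1/4$,
\[
\Omega\left(\frac{D+\log(1/\delta)}{\eps}\right)\le m(\eps,\delta)\le
O\left(\frac{D\log(1/\eps)+\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

\subsection{The logarithm is necessary}

The lower bound in Theorem~\ref{thm:dim} is attained by binary classes with $T=1$. One might
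expect the upper bound to be loose, since the analogous logarithm was eventually removed in
binary~\cite{Han16}, multiclass~\cite{Pab26} and full-trace~\cite{Li26} learning. Here it
cannot be removed.

\begin{theorem}[Superlinear dependence on $1/\eps$]\label{thm:log}
Let $d\ge1$. The following hold for all $\eps\le\eps_0$ and $\delta\le1/4$, with classes that
do not depend on $\eps$ or $\delta$.
\begin{enumerate}
\item There is a class $\cF$ over a countable alphabet such that $\cF^{\ct,2}$ has flip
dimension $\Theta(d)$ and
\[
m(\eps,\delta)=\Theta\left(\frac{d\log(1/\eps)+\log(1/\delta)}{\eps}\right).
\]
\item For every $T\ge3$ there is a class $\cF$ over $\{0,1\}$ such that $\cF^{\ct,T}$ has flip
dimension $\Theta(d)$ and
\[
m(\eps,\delta)=\Theta\left(\frac{d\log\min\{1/\eps,T\}+\log(1/\delta)}{\eps}\right).
\]
\end{enumerate}
\end{theorem}

The lower bounds apply to all learners, including improper and randomized ones. Thus no
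parameter $\Delta$ of the class, however it is defined, can be finite for all learnable classes
and give the familiar bound $O((\Delta+\log(1/\delta))/\eps)$.

\subsection{Open questions and additional results}

The flip dimension is defined through a density, whereas the VC and DS dimensions are defined
through cubes. The natural cube here is an \emph{answer pseudo-cube} on $X$. This is a finite
nonempty $Q\subseteq\cH$ in which, for each $h\in Q$ and $x\in X$, some member has the same
traces as $h$ on $X\setminus\{x\}$ and a different answer at $x$. When each trace is just its
answer, the largest possible $|X|$ is the DS dimension. In general these cubes miss the
obstruction to learning.

\begin{proposition}\label{prop:cube}
There is a class $\cF$ over a countable alphabet such that $\cF^{\ct,2}$ is not learnable, but
has no answer pseudo-cube on two or more prompts.
\end{proposition}

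For binary tokens we can compare CoT and end-to-end supervision class by class.

\begin{proposition}\label{prop:binary}
Let $\Sigma=\{0,1\}$, $D=\Flip(\cF^{\ct,T})$ and $V=\VC(\cF^{\etoe,T})$. Then
$V/(6T)\le D\le8V$, and $\rho(n)\le2V\le12TD$ for all $n$.
\end{proposition}

So with binary tokens and a fixed $T$, the two forms of supervision learn the same classes. For
non-trivial classes, traces save at most a factor $O(T)$ in sample size. A saving of this order
occurs for the class of VC dimension one with $V=T$ in~\cite{HMM26}.

Two questions remain open. For binary tokens, the largest possible value of $\sup_n\rho(n)/D$
lies between $\Omega(\log T)$ and $O(T)$, and we do not determine it. We also do not know
whether $\rho(n)$ can be unbounded and $o(\log n)$.

\section{Technical Overview}\label{sec:overview}

\subsection{Proof overview of Theorem~\ref{thm:curve}}
Fix a prior on the target and hide one prompt. Among targets that agree on the remaining
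traces, match as many as possible in pairs with different answers. These matchings form a flip
graph, and their sizes bound the error of the best guess. Minimax and a known aggregation
argument give the upper bound. Conversely, a learner errs at an endpoint of every edge whose
color it has not seen. Its number of mistakes changes by at most one along such an edge, which
prevents the mistakes from concentrating on a few targets.

\subsection{Proof overview of Theorem~\ref{thm:dim}}
Finite flip dimension gives a weak learner that uses $D$ examples. We boost it for
$R=O(\log(1/\eps))$ rounds, filtering $O(D/\eps)$ fresh examples in each. Some rounds fail
because too few examples pass the filter, and these add $O(\eps R)$ to the potential in total.
We arrange for each final mistake to carry potential $\Omega(R)$, so the factor $R$ cancels.

\subsection{Proof overview of Theorem~\ref{thm:log}}
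A target is a tournament on the prompts, except that prompts with answer $1$ point to each
other in both directions. The trace of a prompt lists its out-neighbors. Since every pair of
prompts carries at least one arc, a single trace gives a constant advantage on a fresh prompt,
under every distribution. On the other hand, an answer $1$ can be changed to $0$ without
touching any other trace. The reverse change is possible when all $s$ prompts with answer $1$
point to the prompt, which in a random tournament happens for about $n2^{-s}$ prompts. The two
kinds of change balance when $s$ is of order $\log n$.

\section{Additional Related Work}\label{sec:related}

Altabaa, Montasser and Lafferty~\cite{AML25} bound the cost of learning answers from traces in
terms of an information measure. The same authors study bagging as a simpler route to the
optimal bound of Li~\cite{ALM26}. Learning with several correct answers, which we do not
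address, is studied in~\cite{HMPSW26}.

Flip graphs descend from the one-inclusion graphs of~\cite{HLW94,DS14}. The DS dimension
characterizes multiclass learnability~\cite{BCDMY22}, and Pabbaraju~\cite{Pab26} proved that it
bounds the one-inclusion density. Theorem~\ref{thm:log} and Proposition~\ref{prop:cube} show
that these two facts fail once the label contains more than what must be predicted.

The idea of defining a dimension as the largest sample size at which a one-inclusion graph is
dense appears in robust learning~\cite{MHS22} and in regression~\cite{AHKKV23}. Compactness of
leave-one-out prediction, and its equivalence with PAC learning up to logarithmic factors, are
known for broad families of losses; see~\cite{ADDST24}. The qualitative part of
Theorem~\ref{thm:dim} follows this template. The upper bound in Theorem~\ref{thm:curve} uses
the aggregation argument of~\cite{ACSZ23}, which we reproduce. Our boosting argument uses
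filtering~\cite{Fre95} with the capped weights of MadaBoost~\cite{DW00}. What we add is the
constant-factor characterization for each class, the bound with a single logarithm, and the
constructions.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$ and $[\infty]=\{1,2,\dots\}$. The \emph{majority vote} of several
predictors returns the answer given by more than half of them, and a default answer if there is
none. Wherever it errs, at least half of the predictors err. We use two standard facts.
\begin{enumerate}
\item A finite graph of average degree at least $2s>0$ has a nonempty subgraph of minimum
degree at least $s$.
\item If $C\subseteq\{0,1\}^X$ has VC dimension at most $V$ and $X$ is finite, then the graph
joining members of $C$ that differ in one coordinate has an orientation with all out-degrees at
most $V$~\cite{HLW94}.
\end{enumerate}

The next lemma lets us describe our constructions by their traces.

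\begin{lemma}\label{lem:embed}
Suppose $0\in\Sigma$, and let $P\subseteq\Sigma^\ell$, $\ell\ge1$, consist of strings that do
not end in $0$. Let $\cH\subseteq(\Sigma^T)^P$ be a trace class whose answers are the last
tokens. There is a class $\cF$ such that $\cF^{\ct,T}$ restricts to $\cH$ on $P$, and all
answers outside $P$ are $0$. The classes $\cF^{\ct,T}$ and $\cH$ have the same flip density.
\end{lemma}

\begin{proof}
For $h\in\cH$, let $f_h(pu)$ be token number $|u|+1$ of $h(p)$ when $p\in P$ and $|u|<T$, and
let $f_h$ be $0$ on all other strings. Then $f_h^{\ct,T}=h$ on $P$. If a prompt properly
extends some $p\in P$, its answer is computed from a string of length at least $\ell+T$, so it
is $0$. A prompt with no prefix in $P$ never acquires one when zeros are appended, so its trace
is all zeros. Prompts outside $P$ therefore color no edges, and a flip graph on $X$ is also a
flip graph on $X\cap P$.
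\end{proof}

\section{The Optimal Learning Curve}\label{sec:curve}

\subsection{Theorem~\ref{thm:curve}: upper bound proof}

\begin{lemma}\label{lem:weights}
For each finite $X\subseteq\cX$ there are weights $w_X(x,\sigma,a)\ge0$, indexed by $x\in X$,
$\sigma\in\cZ^{X\setminus\{x\}}$ and an answer $a$, such that $\sum_aw_X(x,\sigma,a)\le1$ and
\begin{equation}\label{eq:loo}
\sum_{x\in X}\Bigl(1-w_X\bigl(x,h|_{X\setminus\{x\}},a_h(x)\bigr)\Bigr)\le\rho(|X|)
\qquad\text{for all }h\in\cH.
\end{equation}
\end{lemma}

\begin{proof}
The nonnegative weights with $\sum_aw_X(x,\sigma,a)\le1$ form a compact set in the product
topology, and each constraint in~\eqref{eq:loo} is closed. So it suffices to satisfy the
constraints of a finite subclass. By the minimax theorem, it then suffices to
satisfy~\eqref{eq:loo} on average under each prior on this subclass. By continuity we may take
the prior to be rational. Write it as the uniform distribution on a finite family
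$(h_v)_{v\in U}$ in which each hypothesis occurs an even number of times.

For each $x$, partition $U$ according to the traces on $X\setminus\{x\}$. In each part $C$, put
weight one on a most frequent answer at $x$, and let $c$ be its frequency. This answer is wrong
for $|C|-c$ members of $C$.

There is a matching in $C$ that pairs different answers and covers at least $|C|-c$ members. If
$c\ge|C|/2$, match each member with another answer to a distinct member with the most frequent
one. Otherwise, list $C$ so that equal answers are consecutive, and match position $i$ with
position $i+|C|/2$. Give these edges color $x$. Together, the matchings form a flip graph on
$X$ with vertex set $U$. The average of the left side of~\eqref{eq:loo} is at most its average
degree, which is at most $\rho(|X|)$.
\end{proof}

We obtain two learners. Let $Y$ be the set of training prompts and $\sigma$ their traces. On
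$x\in Y$, both return the observed answer. On $x\notin Y$, the \emph{randomized learner}
returns $a$ with probability $w_{Y\cup\{x\}}(x,\sigma,a)$, and the \emph{deterministic learner}
returns the answer of weight greater than $1/2$. In the remaining cases they return a default
answer. Neither depends on the order of the sample.

Suppose that each of $t$ examples is predicted from the other $t-1$. A repeated prompt causes
no mistake. Hence, by~\eqref{eq:loo}, the randomized learner makes at most $\rho(t)$ mistakes
in expectation, and the deterministic learner makes at most $2\rho(t)$. By exchangeability,
\begin{equation}\label{eq:weak}
\text{the randomized learner with $t-1$ examples has expected error at most $\rho(t)/t$.}
\end{equation}

\begin{lemma}\label{lem:upper}
For every trace class, $\err(n,\delta)\le16\,(2\rho(n)+\ln(1/\delta))/n$.
\end{lemma}

\begin{proof}
We follow~\cite{ACSZ23}. Let $M=2\rho(n)$. For $\lfloor n/2\rfloor\le t<n$, let $g_t$ be the
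output of the deterministic learner on the first $t$ examples. Let $L_t$ be its error, and let
$Z_t$ indicate that it errs on $x_{t+1}$. All sums below range over these $t$.

Condition on the multiset $\{x_1,\dots,x_{t+1}\}$ and on $x_{t+2},\dots,x_n$. This determines
$Z_{t'}$ for $t'>t$, while $x_{t+1}$ is uniform in the multiset. So $Z_t=1$ with conditional
probability at most $M/(t+1)$. Since $\sum1/(t+1)\le1$, removing the factors one at a time gives
\[
\E e^{\sum Z_t}\le e^{(e-1)M}\le e^{2M}.
\]
Given $x_1,\dots,x_t$, on the other hand, the mean of $e^{-Z_t}$ is
$1-(1-1/e)L_t\le e^{-L_t/2}$. Hence $\E e^{\sum(L_t/2-Z_t)}\le1$. By Cauchy--Schwarz,
$\E e^{\sum L_t/4}\le e^M$. Thus $\sum L_t\le4(M+\ln(1/\delta))$ with probability at least
$1-\delta$. There are at least $n/2$ predictors $g_t$, so their majority vote has error at most
$(4/n)\sum L_t$.
\end{proof}

\subsection{Theorem~\ref{thm:curve}: lower bound proof}

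\begin{lemma}\label{lem:lower}
For every trace class, if $\rho(n)>129$, then $\err(n,1/4)\ge\rho(n)/(1024n)$.
\end{lemma}

\begin{proof}
Take a flip graph of average degree $r\ge129$ on a set $X$ of at most $n$ prompts. Choose
$x_0\in X$ and delete the edges of color $x_0$, which lowers each degree by at most one. Pass
to a subgraph with vertex set $U$ and minimum degree at least $s=(r-1)/2\ge64$. Let $\cD$ give
mass $1/(4n)$ to each prompt in $X\setminus\{x_0\}$, and the rest to $x_0$. Let the target be
$h_v$ for a uniform $v\in U$.

Call an edge \emph{hidden} if its color is not among the $n$ training prompts, and let $d(v)$
count the hidden edges at $v$. Each edge is hidden with probability at least $3/4$. By Markov's
inequality,
\begin{equation}\label{eq:hidden}
\Pr[d(v)\ge s/2]\ge1/2.
\end{equation}

Now fix the training prompts and the learner's randomness. Let $M(v)$ be the number of prompts
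in $X\setminus\{x_0\}$ on which the output is wrong when the target is $h_v$. The endpoints of
a hidden edge $uv$ produce the same training data, and hence the same predictor. Their answers
on $X$ differ only at the color of the edge. So $|M(u)-M(v)|\le1$, and the predictor is wrong
at that color for at least one endpoint. Charge the edge to such an endpoint. A vertex $u$ is
charged at most $M(u)$ times, because its edges have distinct colors.

Let $\theta=s/32-1\ge s/64$ and $A=\{v:M(v)\le\theta\}$. Every hidden edge that meets $A$ is
charged to a vertex $u$ with $M(u)\le\theta+1$. Therefore
\[
\sum_{v\in A}d(v)\le2(\theta+1)|U|=s|U|/16,
\]
and at most $|U|/8$ vertices of $A$ have $d(v)\ge s/2$. Averaging and using~\eqref{eq:hidden},
we get $\Pr[M(v)>\theta]\ge3/8$. Thus for some fixed target, with probability at least $3/8$
the error exceeds $s/(256n)\ge r/(1024n)$. Let $r$ tend to $\rho(n)$.
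\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $h,h',x,x'$ witness
non-triviality. Put mass $p=\min\{1/2,\ln(1/\delta)/(8n)\}$ on $x'$ and the rest on $x$. With
probability $(1-p)^n\ge e^{-2pn}\ge\delta^{1/4}$, the sample misses $x'$ and is the same for
both targets. So for one of them the error is at least $p$ with probability at least
$\delta^{1/4}/2>\delta$. Hence $\err(n,\delta)\ge p$. This suffices if $\rho(n)\le129$, since
$\ln(1/\delta)\ge1$. Otherwise, combine it with Lemma~\ref{lem:lower}.
\end{proof}

\section{The Flip Dimension Characterizes Learnability}\label{sec:dim}

The main step is to show that any weak learner limits the growth of the flip density.

\begin{lemma}\label{lem:boost}
Suppose that some learner with $k\ge1$ examples has expected error at most $1/2-\gamma$ for
every distribution and target, where $0<\gamma\le1/2$. Then
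$\rho(n)=O(\gamma^{-4}k\ln(en/k))$ for all $n\ge k$.
\end{lemma}

\begin{proof}
Set $\eta=\gamma/2$ and $R=\lceil2\eta^{-2}\ln(en/k)\rceil$. If $n<2kR$, the bound
$\rho(n)\le n$ suffices. Otherwise let $N=\lfloor n/R\rfloor\ge n/(2R)$ and
$\beta=k/N\in[k/n,1]$. Define
\[
\psi(z)=\begin{cases}e^z&z\le0,\\1+z&z>0.\end{cases}
\]
Then $\psi'(z)=\min\{1,e^z\}$. The function $\ln\psi'$ is $1$-Lipschitz, and $\psi''\le\psi'$
away from $0$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\psi(z+u)\le\psi(z)+\psi'(z)(u+u^2)\qquad\text{for }|u|\le1/2.
\end{equation}

\paragraph{The learner.}
Start with $z_0(x)=\ln\beta$. In round $t=1,\dots,R$, take $N$ fresh examples, and keep an
example with prompt $x$ with probability $\psi'(z_{t-1}(x))$. If at least $k$ are kept, let
$g_t$ be the output of the weak learner on the first $k$. Otherwise the round \emph{fails}, and
$g_t$ is arbitrary. Define
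\[
z_t(x)=z_{t-1}(x)+u_t(x),\qquad
u_t(x)=\eta\bigl(\mathbf 1[g_t(x)\ne a_h(x)]-\tfrac12+\eta\bigr).
\]
The learner can evaluate $z_t$ on training examples, because their traces contain their
answers. It outputs the majority vote of $g_1,\dots,g_R$.

\paragraph{The potential.}
Let $\Phi_t=\E_{x\sim\cD}\psi(z_t(x))$, so that $\Phi_0=\beta$. Condition on the first $t-1$
rounds, and let $W=\E_{x\sim\cD}\psi'(z_{t-1}(x))$. The number $K$ of kept examples is binomial
with parameters $N$ and $W$. Given $K$, the kept prompts are independent with law
$\cD_t(x)=\cD(x)\psi'(z_{t-1}(x))/W$. By~\eqref{eq:taylor} and $|u_t|\le\eta$,
\[
\Phi_t-\Phi_{t-1}\le W\bigl(\E_{x\sim\cD_t}u_t(x)+\eta^2\bigr).
\]
Given that the round does not fail, the right side has mean at most
$W(\eta(\eta-\gamma)+\eta^2)=0$. If it fails, the right side is at most $W$. The expected
increase is therefore at most
\[
W\Pr[K<k]\le kW\,\E\frac1{K+1}=k\,\frac{1-(1-W)^{N+1}}{N+1}\le\beta.
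\]
It follows that $\E\Phi_R\le\beta(1+R)$.

\paragraph{The error.}
If the majority vote errs at $x$, then $z_R(x)\ge\ln\beta+\eta^2R\ge\eta^2R/2$. Its expected
error is thus at most
\[
\frac{\beta(1+R)}{1+\eta^2R/2}\le\frac{2\beta}{\eta^2}\le\frac{4kR}{\eta^2n}.
\]
By Markov's inequality, $\err(n,1/4)\le16kR/(\eta^2n)$. Lemma~\ref{lem:lower} now gives
$\rho(n)\le\max\{129,\,2^{14}kR/\eta^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
If $D=\infty$, then $\rho(n)\ge n/4$ for arbitrarily large $n$. For these $n$,
Lemma~\ref{lem:lower} gives $\err(n,1/4)\ge2^{-12}$, so $\cH$ is not learnable.

Trivial classes are learnable, so suppose that $\cH$ is non-trivial and $D<\infty$. Then
$\rho(1)=1$, so $D\ge1$. By definition, $\rho(D+1)<(D+1)/4$. By~\eqref{eq:weak},
Lemma~\ref{lem:boost} applies with $k=D$ and $\gamma=1/4$. Hence
\[
D/4\le\rho(n)\le O(D\ln(en/D))\qquad\text{for all }n\ge D.
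\]
Substituting the second inequality in Lemma~\ref{lem:upper} gives learnability and the upper
bound.

For the lower bound, let $n=\max\{m(\eps,\delta),D\}$. Theorem~\ref{thm:curve} gives
$\eps\ge c\min\{1,(D+\log(1/\delta))/n\}$ for a universal $c>0$. If $\eps<c$, then
$n\ge c(D+\log(1/\delta))/\eps>D$, and in particular $n=m(\eps,\delta)$.
\end{proof}

\section{The Logarithm Is Necessary}\label{sec:log}

\subsection{The tournament class}

Let $2\le N\le\infty$. A \emph{configuration} on $[N]$ consists of a set $B\subseteq[N]$ and a
loopless directed graph on $[N]$ with finite out-degrees, such that for all distinct $x,z$:
\begin{itemize}
\item if $x,z\in B$, then both arcs $x\to z$ and $z\to x$ are present;
\item otherwise, exactly one of them is present.
\end{itemize}
A configuration defines the hypothesis
\[
h(x)=\bigl(\{z:x\to z\},\ \mathbf 1[x\in B]\bigr),
\]
whose answer is the second component. Let $\cH_N$ be the class of these hypotheses.

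\begin{lemma}\label{lem:one}
Some learner for $\cH_N$ uses one example and has expected error at most $3/7$ for every
distribution and target.
\end{lemma}

\begin{proof}
Given the trace of $z$, the learner repeats the observed answer at $z$. At $x\ne z$ it predicts
$1$ with the following probability, and $0$ otherwise:
\[
\begin{array}{c|cc}
&z\to x&z\not\to x\\\hline
z\in B&4/7&0\\
z\notin B&1/7&5/7
\end{array}
\]
Let $e(z,x)$ be the probability that it errs at $x$ after training on $z$. Up to exchanging $x$
and $z$, there are four cases for distinct prompts:
\[
\begin{array}{l|cc}
&e(z,x)&e(x,z)\\\hline
z\in B,\ x\in B&3/7&3/7\\
z\in B,\ x\notin B,\ z\to x&4/7&2/7\\
z\in B,\ x\notin B,\ x\to z&0&6/7\\
z\notin B,\ x\notin B,\ z\to x&1/7&5/7
\end{array}
\]
Every row sums to $6/7$, and $e(x,x)=0$. The training prompt and the test prompt are
exchangeable, so the expected error is at most $3/7$.
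\end{proof}

\begin{lemma}\label{lem:dense}
If $s\ge1$ is an integer and $4^s\le n\le N$, then $\rho_{\cH_N}(n)\ge s$.
\end{lemma}

\begin{proof}
Every configuration on $[n]$ extends to $[N]$ with the same traces on $[n]$: place each $y>n$
outside $B$, and let it point exactly to the smaller numbers. So it suffices to build a flip
graph from configurations on $[n]$.

The vertices are the configurations with $|B|\in\{s-1,s\}$. Given one with $|B|=s$ and a prompt
$x\in B$, remove $x$ from $B$ and delete the arcs from $x$ to $B\setminus\{x\}$. The result is
a configuration, since the opposite arcs remain. The answer at $x$ has changed, and all other
traces are as before. Join the two configurations by an edge of color $x$. Each endpoint
determines the other given $x$, so the edges at each vertex have distinct colors.

There are $W_j=\binom nj2^{\binom n2-\binom j2}$ configurations with $|B|=j$. Since $n\ge4^s$,
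\[
\frac{W_s}{W_{s-1}}=\frac{n-s+1}{s\,2^{s-1}}\ge1.
\]
The graph has $sW_s$ edges and at most $2W_s$ vertices, so its average degree is at least $s$.
\end{proof}

Apply Lemma~\ref{lem:boost} to the learner of Lemma~\ref{lem:one}, with $k=1$ and
$\gamma=1/14$. Together with Lemma~\ref{lem:dense} and $\rho_{\cH_N}(1)=1$, this gives
\begin{equation}\label{eq:single}
\rho_{\cH_N}(n)=\Theta\bigl(\log(1+\min\{n,N\})\bigr)\qquad\text{for all }n\ge1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:log}}

Let $\cH_{N,d}$ have prompt set $[d]\times[N]$. A hypothesis chooses a separate configuration
for each block $\{i\}\times[N]$. The class is non-trivial: in one block, keep the same
tournament and replace $B=\emptyset$ by $B=\{1\}$.

Consider a flip graph with $n_i$ prompts in block $i$. The edges with colors in that block form
a flip graph of $\cH_N$, so the average degree is at most $\sum_i\rho_{\cH_N}(n_i)$.
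Conversely, the Cartesian product of $d$ flip graphs of $\cH_N$ is a flip graph of
$\cH_{N,d}$, and average degrees add. Use~\eqref{eq:single}, with concavity for the upper bound
and $n_i=\lfloor n/d\rfloor$ for the lower bound. We obtain
\begin{equation}\label{eq:product}
\rho_{\cH_{N,d}}(n)=\Theta\bigl(d\log(1+\min\{n/d,N\})\bigr)\qquad\text{for all }n\ge d.
\end{equation}
Also $\rho_{\cH_{N,d}}(d)=d$. Hence the flip dimension is $\Theta(d)$.

We pass to next-token generators by Lemma~\ref{lem:embed}. For the first part take $N=\infty$
and $T=2$. The tokens are the prompts, the finite subsets of $[\infty]$, and the two bits. For
the second part take $N=T-1$. Encode the prompts as distinct binary strings of a common length
that end in $1$, and write a trace as $N$ adjacency bits followed by the answer. In both cases
$\cF^{\ct,T}$ is non-trivial and satisfies~\eqref{eq:product}.

Theorem~\ref{thm:dim} gives $m(\eps,\delta)=O((d\log(1/\eps)+\log(1/\delta))/\eps)$. When
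$N=T-1$, Lemma~\ref{lem:upper} and~\eqref{eq:product} give the same bound with $\log T$ in
place of $\log(1/\eps)$. This proves the upper bounds.

For the lower bounds let $n=m(\eps,\delta)$. Theorem~\ref{thm:dim} gives $n=\Omega(d/\eps)$. So
if $\eps_0$ is small enough, \eqref{eq:product} gives
$\rho(n)=\Omega(d\log\min\{1/\eps,N+1\})$. Finally, Theorem~\ref{thm:curve} and
$\err(n,\delta)\le\eps\le\eps_0$ imply $n=\Omega((\rho(n)+\log(1/\delta))/\eps)$. \qed

\section{Proofs of the Additional Results}\label{sec:additional}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
The prompts are the positive integers. A hypothesis consists of bits $b_x$ and integers
$t_{xz}$ for $x\ne z$, all but finitely many of them zero, such that
\begin{equation}\label{eq:counter}
t_{xz}-t_{zx}=b_xb_z\qquad\text{for all }x<z.
\end{equation}
The trace of $x$ is $((t_{xz})_z,b_x)$, and its answer is $b_x$. There are countably many
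traces, so Lemma~\ref{lem:embed} realizes this class with $T=2$. The additional prompts have
constant answers and cannot belong to an answer pseudo-cube.

Suppose there is an answer pseudo-cube on a set containing $x<z$. Walk in it forever,
alternately changing the answer at $x$ and the answer at $z$. A step at $x$ preserves $t_{zx}$.
A step at $z$ preserves $t_{xz}$, so by~\eqref{eq:counter} it changes $t_{zx}$ by $\pm1$ if
$b_x=1$, and by $0$ otherwise. The pair $(b_x,b_z)$ has period four, and each period contains
exactly one step at $z$ with $b_x=1$. Thus every period changes $t_{zx}$ by the same nonzero
amount. This contradicts finiteness.

Now fix $n$ and an integer $L\ge3$. Take as vertices the hypotheses supported on $[n]$ with
$t_{zx}\in[L]$ for all $x<z\le n$. These counters and the $n$ bits can be chosen freely, and
they determine the rest. For $y\in[n]$, consider the involution that changes $b_y$, keeps all
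other traces, and solves~\eqref{eq:counter} for the counters in the trace of $y$. Join two
vertices by an edge of color $y$ if it exchanges them. Each free counter moves by at most one,
so at least a fraction $(1-2/L)^{\binom n2}$ of the vertices have degree $n$. Letting
$L\to\infty$ gives $\rho(n)=n$. By Theorem~\ref{thm:dim}, the class is not learnable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Map each vertex of a flip graph on $X$ to its vector of answers. An edge of color $x$ maps to
two vectors that differ exactly at $x$. Pull back the orientation from Section~\ref{sec:prel}.
The edges at a vertex have distinct colors, so all out-degrees are at most $V$. Hence
$\rho(n)\le2V$ and $D\le8V$.

It remains to show $V\le6TD$, and we may assume $D<\infty$. Let $\cF^{\etoe,T}$ shatter a set
$X$ of size $k\ge1$. For each $y\in\{0,1\}^X$, fix a generator whose answers on $X$ are $y$.
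Draw $y$ uniformly, and let $S$ be a sample of $D$ uniform prompts from $X$ with their traces.
The prompts are independent of $y$, and the traces contain $TD$ bits. So the mutual information
satisfies $I(y;S)\le TD$.

By~\eqref{eq:weak}, the bits $y_x$ can be predicted from $S$ with average error at most $1/4$.
Let $H_2$ be the binary entropy function. Fano's inequality and concavity give
\[
H(y\mid S)\le\sum_{x\in X}H(y_x\mid S)\le kH_2(1/4)\le5k/6.
\]
Therefore $k/6\le I(y;S)\le TD$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem{ALM26} A.~Altabaa, J.~Lafferty and O.~Montasser.
Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
\bibitem{AML25} A.~Altabaa, O.~Montasser and J.~Lafferty.
CoT information: Improved sample complexity under chain-of-thought supervision.
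arXiv:2505.15927, 2025.
\bibitem{ADDST24} J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan and S.-H.~Teng.
Transductive learning is compact. NeurIPS, 2024.
\bibitem{AHKKV23} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi and G.~Velegkas.
Optimal learners for realizable regression: PAC learning and online learning. NeurIPS, 2023.
\bibitem{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff.
A characterization of multiclass learnability. FOCS, 2022.
\bibitem{DS14} A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems. COLT, 2014.
\bibitem{DW00} C.~Domingo and O.~Watanabe. MadaBoost: A modification of AdaBoost. COLT, 2000.
\bibitem{Fre95} Y.~Freund. Boosting a weak learning algorithm by majority.
\emph{Information and Computation} 121(2), 1995.
\bibitem{Han16} S.~Hanneke. The optimal sample complexity of PAC learning.
\emph{JMLR} 17(38), 2016.
\bibitem{HMPSW26} S.~Hanneke, F.~Mansouri, A.~F.~Pour, A.~Shaeiri and K.~Wang.
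PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem{HMM26} S.~Hanneke, I.~Mehalel and S.~Moran.
Sample complexity of autoregressive reasoning: Chain-of-thought vs.\ end-to-end.
arXiv:2604.12013, 2026.
\bibitem{HLW94} D.~Haussler, N.~Littlestone and M.~K.~Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation} 115(2), 1994.
\bibitem{J25} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz and N.~Srebro.
A theory of learning with autoregressive chain of thought. COLT, 2025.
\bibitem{Li26} Z.~Li.
The optimal sample complexity of learning autoregressive chain-of-thought.
arXiv:2607.07423, 2026.
\bibitem{MHS22} O.~Montasser, S.~Hanneke and N.~Srebro.
Adversarially robust learning: A generic minimax optimal learner and characterization.
NeurIPS, 2022.
\bibitem{Pab26} C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
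\end{thebibliography}
\end{document}
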